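# Incentive coordination with finitely many parameters for non-convex optimal control problems: the exact worst-case loss

Claude

*Autonomous unpublished manuscript*

A time-invariant non-convex optimal control problem, with state in the unit ball of $\mathbb R^n$ and stage costs in $[0,1]$, is decomposed along the time axis. All subproblems receive the same incentive (terminal cost), taken from a family with $D$ real parameters which is fixed before the dynamics and costs are known. The least worst-case loss of optimality is determined exactly over all o-minimally definable families, a class which contains polynomials and the usual neural networks. For deterministic one-stage controllable problems with continuous transfer costs it is $1/\lceil D/n\rceil$ per stage. If such problems have independent, identically distributed, finite-valued disturbances of entropy $h>0$, a loss $\varepsilon$ takes of the order of $ne^{h/\varepsilon}$ parameters. An explicit polynomial family, linear in its parameters, is asymptotically optimal within a factor $1+1/n$. An exact formula is also obtained, without controllability, for discounted problems with Lipschitz dynamics and a given initial state.

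## 1. Introduction

A long control problem can be cut into short subproblems if each is given a terminal cost which speaks for the future. The optimal cost-to-go does this perfectly, but it is a general function of $n$ variables. Bromberg, Chang and Luh (1989) showed that much less may be enough. For one-stage controllable non-convex problems, under technical conditions, they put the local minima of the original problem in correspondence with those of a high-level problem in the coefficients of quadratic incentives. These incentives share with the cost-to-go only a gradient at one point. However, every stage needs $n$ new coefficients, and the coefficients are tied to one undisturbed trajectory. This raises the question of how many parameters an incentive needs in order to serve all stages, initial states and disturbances.

The usual answers pass through approximation of the cost-to-go (Singh and Yee 1994, de Farias and Van Roy 2003, Bach 2019, Pakiman *et al.* 2020). Approximation is in general exponentially expensive in $n$. For envelopes of quadratics, accuracy $\varepsilon$ takes of the order of $\varepsilon^{-n/2}$ terms (Gaubert *et al.* 2011). Known ways around this use extra structure, such as finitely many actions with regular transition densities (Rust 1997) or weak coupling between state components (Sperl *et al.* 2023). Another is to replace the terminal cost by a deep search at every decision (Kearns *et al.* 2002).

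The present work measures an incentive directly by the cost of the control which it induces. Put $k=\lceil D/n\rceil-1$. Let $L(k)$ be the sum of the $k$ largest probabilities of finite disturbance sequences, and let $L_\gamma(k)$ be its discounted analogue (Definition 3). Over all tame families with $D$ parameters (Definition 2), the least worst-case loss is as follows (Theorems 2 and 4).

| Problem class | Deterministic | With disturbances |
|---|---|---|
| Cost per stage, Assumption 1 (controllability), all initial states | $1/\lceil D/n\rceil$ | $1/(1+L(k))$ |
| Discount factor $\gamma$, Lipschitz dynamics, given initial state | $\gamma^{\lceil D/n\rceil}$ | $\gamma-(1-\gamma)L_\gamma(k)$ |

The number of parameters is therefore linear in the state dimension. What enters the exponent is the entropy of the disturbance (Corollary 1). We know of no earlier determination of these quantities, even in order of magnitude.

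For the first class, a polynomial extension of the quadratic incentive is nearly optimal (Theorem 1), and controllability in two stages is not enough (Theorem 3). When the transfer costs are also Lipschitz, random Fourier features with bounded coefficients may be used, and a similar lower bound holds for every finite family (Theorem 5).

Several ingredients are borrowed. Bounding average cost through a terminal condition on a periodic orbit is standard in economic predictive control (Angeli *et al.* 2012). The tree in § 3 is the parsing tree of Tunstall (1967). Minima of quadratics come from max-plus methods (see Gaubert *et al.* 2011). Products of squares are used to expose finite sets by Kalai and Wigderson (2008) and Leroux and Rademacher (2019). Counting parameters by o-minimal dimension follows Sontag (1997), and the random features are those of Rahimi and Recht (2007).

The results concern the size of the incentive, not the work of finding it. For the first class its coefficients come from one non-convex problem whose size is independent of the horizon, but that problem has to be solved globally.

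## 2. Problem formulation

Let $K$ be the closed unit ball of $\mathbb R^n$, and let $B(z,r)$ denote an open ball. The disturbances $w_0,w_1,\dots$ are independent. They take values in a set $\mathcal W$ of $A$ elements with probabilities $\pi(w)>0$. The deterministic case is $A=1$. Both $n$ and $\pi$ are fixed throughout.

**Basic problem: (P)**

$$\min J_M,\qquad J_M=E\sum_{j=0}^{M-1}g(x_j,w_j,u_j),\qquad x_{j+1}=f(x_j,w_j,u_j) \tag{2.1}$$

The control $u_j$ lies in a compact set $U$ and may depend on $w_0,\dots,w_j$. The functions $f$ and $g$ are continuous, with values in $K$ and $[0,1]$ respectively. The optimal value is denoted by $J_M^*(x_0)$.

**Assumption 1: One-stage controllability**

For all $x$ and $w$ one has $f(x,w,U)=K$, and the transfer cost

$$c(x,w,y)=\min\{g(x,w,u): f(x,w,u)=y\} \tag{2.2}$$

is continuous.

This is assumed except in § 5. Let $\omega(r)$ be the largest change in $c$ when $x$ and $y$ each move by at most $r$. Every continuous $c$ with values in $[0,1]$ is a transfer cost, as one sees by taking $U=K$, $f=u$ and $g=c$.

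*Remark 1*

As in Bromberg *et al.* (1989), a stage may be a block of many steps of an underlying system, and $c$ is the cost of their target subproblem. A disturbance which acts after the decision is covered by letting $x_j$ be the state just before it acts.

An incentive is a continuous function $I$ on $K$.

**Subproblem: (P – j)**

$$\min_{u_j}\; g(x_j,w_j,u_j)+I(f(x_j,w_j,u_j)) \tag{2.3}$$

A policy is *induced* by $I$ if every $u_j$ is a global solution of (2.3). Under Assumption 1 this means that $x_{j+1}$ minimizes $c(x_j,w_j,\cdot)+I$ and that the stage cost is $c(x_j,w_j,x_{j+1})$.

**Definition 1: Loss**

$$\ell(I)=\limsup_{M\to\infty}\frac1M\sup\,[J_M-J_M^*(x_0)] \tag{2.4}$$

where the supremum is over all initial states and all induced policies. The lower bounds below use only the rule which breaks ties by taking the lexicographically first next state.

**Definition 2: Tame family**

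A tame family with $D$ parameters is a family of incentives $I_p$, $p\in P\subset\mathbb R^D$, such that $(x,p)\mapsto I_p(x)$ is definable in an o-minimal expansion of the real field. Put

$$R(D)=\inf_{\text{tame families}}\ \sup_{\text{problems}}\ \inf_{p\in P}\ \ell(I_p) \tag{2.5}$$

where the problems are those which satisfy Assumption 1.

Semialgebraic families are tame. So are families built by finitely many arithmetic operations, maxima, exponentials, logarithms and analytic functions restricted to compact boxes (van den Dries and Miller 1994). This covers splines, Gaussian bases, and rectifier or logistic networks with $D$ weights. Some restriction is needed, since one unrestricted parameter can enumerate a dense set of continuous functions.

**Definition 3: Words**

A word $s$ is a finite sequence in $\mathcal W$, with length $|s|$ and product probability $\pi(s)$. The empty word $\emptyset$ has probability one. Let $L(k)$ be the largest total probability of $k$ distinct words, with $L(0)=0$. For $0<\gamma<1$, let $L_\gamma(k)$ be the largest sum of $\gamma^{|s|}\pi(s)$ over $k$ distinct non-empty words.

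In the deterministic case $L(k)=k$ and $L_\gamma(k)=\gamma+\dots+\gamma^k$.

## 3. Construction of the incentives

The idea is to plan for the $k$ most probable words and to start again when the disturbance leaves them. Lemmas 1 and 2 compare this plan with the optimum. Lemma 3 shows that any incentive with wells of the right depths at the planned states performs almost as well as the plan. A polynomial with such wells is given in Theorem 1.

Define

$$(\mathcal TV)(x)=\sum_w\pi(w)\min_{y\in K}\,[c(x,w,y)+V(y)] \tag{3.1}$$

The following fact is standard (cf. Chou and Duffin 1987).

**Lemma 1**

There are $\lambda\ge0$ and a continuous function $V$, the relative cost-to-go, such that $\mathcal TV=V+\lambda$, $\min V=0$ and $V\le1$. Moreover $J_M^*\ge M\lambda-1$.

*Proof*

The functions $V:K\to[0,1]$ with $|V(x)-V(x')|\le\omega(|x-x'|)$ form a compact convex subset of $C(K)$. The continuous map $V\mapsto\mathcal TV-\min\mathcal TV$ sends this set into itself, so Schauder's theorem gives a fixed point. Take $\lambda=\min\mathcal TV$. By dynamic programming, $J_M^*=\mathcal T^M0\ge\mathcal T^MV-1\ge M\lambda-1$. □

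Fix $k\ge1$ and write $L=L(k)$. Let $S$ consist of the $k$ most probable words, shorter words being preferred in ties. Every prefix of a word in $S$ is in $S$. A *leaf* is a word $sw\notin S$ with $s\in S$.

**High-level problem: (P – H)**

$$\Gamma=\min\ \sum_{s\in S}\sum_w\pi(sw)\,c(x_s,w,x_{sw}) \tag{3.2}$$

The minimum is over points $x_s\in K$ indexed by $S$ and its leaves. In the deterministic case this is a $k$-stage problem with free ends.

Let $(x_s)$ be a solution, and let $e$ be $0$ or $1$. Put $\mu=(\Gamma+1)/(L+e)$. Set $v_s=0$ at the leaves, and define $v_s$ on $S$ by

$$v_s+\mu=\sum_w\pi(w)\,[c(x_s,w,x_{sw})+v_{sw}] \tag{3.3}$$

**Lemma 2**

One has $\mu\le\lambda+1/(L+e)$, $v_\emptyset=e\mu-1$, and $v_s\ge-2$ for all $s$.

*Proof*

For $s\in S$ and any choice of points, put

$$\tau_s=\sum_{t:\,st\in S}\pi(t),\qquad \Gamma_s=\sum_{t:\,st\in S}\sum_w\pi(tw)\,c(x_{st},w,x_{stw})$$

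Then $\tau_s\le L$ and $\tau_\emptyset=L$. Lemma 1 gives

$$\sum_w\pi(w)c(x_s,w,x_{sw})\ge\lambda+V(x_s)-\sum_w\pi(w)V(x_{sw})$$

Summing over the descendants of $s$ with their conditional probabilities yields

$$\Gamma_s\ge\lambda\tau_s+V(x_s)-\bar V_s \tag{3.4}$$

where $\bar V_s\in[0,1]$ is the mean of $V$ over the leaves below $s$.

Equality holds in (3.4) if every $x_{sw}$ minimizes $c(x_s,w,\cdot)+V$. Making this choice, and starting at a zero of $V$, shows that $\Gamma\le\lambda L$. The bound on $\mu$ follows.

For the solution of (P – H), equation (3.3) gives $v_s=\Gamma_s-\mu\tau_s$. Hence $v_\emptyset=\Gamma-\mu L=e\mu-1$. By (3.4), $v_s\ge-1-(\mu-\lambda)\tau_s\ge-2$. □

**Lemma 3**

Let $r,\eta>0$, and let $y_s\in K$ satisfy $|y_s-x_s|\le r$ for $s\in S$. Suppose that an incentive $I$ has the following properties.

(a) $I(y_s)\le v_s+\eta$ for all $s\in S$.

(b) For every $x\in K$, either $I(x)\ge-\eta$, or there is $s\in S$ with $|x-y_s|\le r$ and $I(x)\ge v_s-\eta$.

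(c) If $e=1$, then $I\le\eta$ on $K$.

Then for every horizon, initial state and induced policy,

$$J_M-J_M^*(x_0)\le M\Big(\frac1{L+e}+2\eta+\omega(2r)\Big)+2 \tag{3.5}$$

*Proof*

Put $\mu'=\mu+2\eta+\omega(2r)$. We first show that

$$\mathcal TI\le I+\mu' \tag{3.6}$$

Choosing $y=y_\emptyset$ in (3.1) gives $\mathcal TI\le1+v_\emptyset+\eta\le\mu+\eta$. This proves (3.6) wherever $I(x)\ge-\eta$.

Otherwise take $s$ from (b), so that $|x-x_s|\le2r$. For each $w$,

$$\min_y\,[c(x,w,y)+I(y)]\le c(x_s,w,x_{sw})+v_{sw}+\eta+\omega(2r) \tag{3.7}$$

This is checked in three cases.

- If $sw\in S$, choose $y=y_{sw}$ and use (a).
- If $sw$ is a leaf and $e=1$, choose $y=x_{sw}$ and use (c).
- If $sw$ is a leaf and $e=0$, choose $y=y_\emptyset$. The left side is then at most $1+v_\emptyset+\eta=\eta$.

Averaging (3.7) and using (3.3) gives $\mathcal TI(x)\le v_s+\mu+\eta+\omega(2r)\le I(x)+\mu'$. Thus (3.6) holds.

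Along an induced policy, the expectation of the $j$th stage cost plus $I(x_{j+1})$ is $E\,\mathcal TI(x_j)$. Bound this by $1+\min I$ for $j=0$, and by (3.6) for $j\ge1$. The incentives telescope, leaving $J_M\le1+(M-1)\mu'$. Lemmas 1 and 2 now give (3.5). □

Write $x=(\xi,z)$ with $\xi\in\mathbb R$ and $z\in\mathbb R^{n-1}$, and consider

$$I(x)=Q\,(\xi^{2k}+|z|^2)+\sum_{i=1}^{2k-1}p_i\,\xi^i+\sum_{i=0}^{k-1}\xi^i\,\bar p_i^{\,T}z \tag{3.8}$$

This family is linear in its $k(n+1)$ coefficients. For $k=1$ it is the family of quadratic incentives of Bromberg *et al.* (1989).

**Theorem 1**

Under Assumption 1, for every $\eta>0$ there is an incentive (3.8) such that

$$J_M-J_M^*(x_0)\le M\Big(\frac1{L(k)}+3\eta\Big)+2$$

for all horizons, initial states and induced policies. If $c$ is $C^2$, it can be chosen so that every $c(x,w,\cdot)+I$ is strongly convex in $z$ for fixed $\xi$.

*Proof*

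Take $e=0$, and choose $r$ with $\omega(2r)\le\eta$. Choose $y_s=(\xi_s,z_s)\in K$ within $r$ of $x_s$ so that the $\xi_s$ are distinct. Let $Y$ and $H$ be the polynomials of degree less than $k$ with $Y(\xi_s)=z_s$ and $H(\xi_s)=v_s$. Put

$$I(x)=H(\xi)+Q\Big[\prod_{s\in S}(\xi-\xi_s)^2+|z-Y(\xi)|^2\Big] \tag{3.9}$$

Apart from an irrelevant constant this has the form (3.8). The bracket vanishes exactly at the $y_s$, so (a) holds.

Each $y_s$ has an open neighbourhood inside $B(y_s,r)$ on which $H\ge v_s-\eta$. On the rest of $K$ the bracket is bounded below by a positive constant, so $I\ge0$ there for all large $Q$. Thus (b) holds and Lemma 3 applies.

The Hessian of $I$ in $z$ is $2Q$ times the identity, which gives the last assertion for large $Q$. □

For $C^2$ transfer costs each subproblem is thus reduced to a scalar search over convex problems.

*Remark 2*

Suppose an underlying deterministic system evolves in $K$, has running cost in $[0,1]$, and can be steered between any two states in $T_0$ steps. Take blocks of $T\ge2T_0$ steps. Replacing the first and last $T_0$ steps of the cheapest block shows that $\max c-\min c\le2T_0$. If $c$ is continuous, Theorem 1 gives, after rescaling, a loss per underlying step of at most $2T_0/(Tk)$ plus an arbitrarily small amount. Coefficients can therefore be exchanged for block length.

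## 4. The least loss of incentive coordination

For the lower bound, many targets are hidden in the state space. Lemma 4 shows that an incentive from a tame family finds fewer than $D/n$ of them. Lemma 5 shows that a trajectory cannot stay among so few targets cheaply. The two directions are combined in Theorem 2.

Fix an integer $q\ge1$. A *node* is a pair $\nu=(i,t)$, where $i$ is an integer modulo $q$ and $t$ is a word of length $q$. The node $\nu w$ is obtained by increasing $i$ by one, deleting the first letter of $t$ and appending $w$. Iteration defines $\nu s$ for a word $s$. For every $\nu$,

$$s\mapsto\nu s\ \text{ is one-to-one on the words of length less than } q \tag{4.1}$$

Choose disjoint open balls $O_\nu\subset K$ with centres $o_\nu$, and concentric closed balls $C_\nu\subset O_\nu$ of a common radius $\rho$. Let $\chi_\nu:K\to[0,1]$ be smooth, equal to one on $C_\nu$ and zero outside $O_\nu$.

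Given targets $z_\nu$ and $r>0$ with $B(z_\nu,2r)\subset C_\nu$, choose smooth functions $\psi,\sigma:K\to[0,1]$ as follows.

- $\psi=0$ at the targets, and $\psi=1$ outside the balls $B(z_\nu,r)$.
- $\sigma=1$ on the balls $B(z_\nu,r)$, and $\sigma=0$ outside the balls $B(z_\nu,2r)$.

**Definition 4: Targets found by an incentive**

Fix $0\le\theta<1$. Let $b_\nu$ be the lexicographically first minimizer of $I+\theta\sigma$ on $C_\nu$. Put $G(I)=\{\nu: b_\nu\in B(z_\nu,r)\}$.

The following facts about o-minimal structures are used (van den Dries 1998, Chapter 4). A definable image of a definable subset of $\mathbb R^D$ has dimension at most $D$. A non-empty definable set $\Sigma$ satisfies $\dim(\bar\Sigma\setminus\Sigma)<\dim\Sigma$. A definable subset of $\mathbb R^d$ of dimension less than $d$ has empty interior.

**Lemma 4**

Let $(I_p)$ be a tame family with $D\ge1$ parameters. Let $k=\lceil D/n\rceil-1$ and $\theta>0$. Then the targets and $r$ can be chosen so that $G(I_p)$ has at most $k$ elements for every $p$.

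*Proof*

Let $a_\nu(p)$ be the lexicographically first minimizer of $I_p$ on $C_\nu$, and put

$$d(p)=\min\big(\{1\}\cup\{|y-y'|: y,y'\in K,\ I_p(y')-I_p(y)\ge\theta\}\big)$$

These functions are definable, and $d(p)>0$ by uniform continuity of $I_p$. For each set $G$ of $k+1$ nodes, let

$$\Sigma_G=\{((a_\nu(p))_{\nu\in G},\,d(p)):p\in P\},\qquad Z_G=\{z:(z,0)\in\bar\Sigma_G\}$$

Since $d>0$, the set $Z_G\times\{0\}$ lies in $\bar\Sigma_G\setminus\Sigma_G$. Hence $\dim Z_G<D\le(k+1)n$. Thus $Z_G$ is closed and nowhere dense in $\mathbb R^{(k+1)n}$.

There are finitely many sets $G$. One can therefore choose $z_\nu$ in the interior of $C_\nu$ so that $(z_\nu)_{\nu\in G}\notin Z_G$ for every $G$. For small $r$ one has $B(z_\nu,2r)\subset C_\nu$, and no $p$ and $G$ satisfy

$$d(p)\le3r\quad\text{and}\quad|a_\nu(p)-z_\nu|<r\ \text{ for all }\nu\in G \tag{4.2}$$

Now let $\nu\in G(I_p)$. Then $\sigma(b_\nu)=1$, so for all $y\in C_\nu$,

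$$I_p(b_\nu)+\theta\le I_p(y)+\theta\sigma(y)\le I_p(y)+\theta \tag{4.3}$$

It follows that $b_\nu$ minimizes $I_p$ on $C_\nu$, and that every minimizer of $I_p$ there also minimizes $I_p+\theta\sigma$. Hence $b_\nu=a_\nu(p)$. Taking $|y-z_\nu|=2r$ in the first inequality of (4.3) gives $d(p)\le3r$. Any $k+1$ elements of $G(I_p)$ would therefore satisfy (4.2). □

For $k\ge0$ write $L=L(k)$, and define

$$\phi(x,w,y)=1-\sum_\nu\chi_\nu(x)\chi_{\nu w}(y) \tag{4.4 a}$$

$$c(x,w,y)=(1-\theta)\,\frac{L\,\phi(x,w,y)+\psi(x)}{1+L}+\theta\sigma(y) \tag{4.4 b}$$

This transfer cost is smooth and lies in $[0,1]$. A missed target is charged one stage later, where the subproblem which missed it cannot see the charge.

**Lemma 5**

If $G(I)$ has at most $k$ elements, then for the cost (4.4),

$$\ell(I)\ge(1-\theta)\frac{1-L/q}{1+L}-\theta \tag{4.5}$$

*Proof*

Moving from $z_\nu$ to $z_{\nu w}$ costs $\theta$, so $J_M^*\le1+\theta M$.

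Consider the induced policy with lexicographic tie-breaking, from any initial state. On each $C_\nu$, the function $c(x,w,\cdot)$ equals a constant plus $\theta\sigma$. Hence $x_j=b_\nu$ whenever $j\ge1$ and $x_j\in C_\nu$.

Call a time $j\ge1$ a *hit* if $x_j\in B(z_\nu,r)$ for some $\nu$. That node then belongs to $G(I)$. Call stage $j$ a *break* if $\phi(x_j,w_j,x_{j+1})=1$. If stage $j$ is not a break, then $x_j\in O_\nu$ and $x_{j+1}\in O_{\nu w_j}$ for some $\nu$. Let $N_h$ and $N_b$ count the hits and breaks with $j\le M-1$.

Divide the times $1,2,\dots$ into consecutive segments. A segment ends at $j$ if stage $j$ is a break or if it has reached length $q$. At most $1+N_b+M/q$ segments start before time $M$.

Whether a segment starts at $j$ is determined by $w_0,\dots,w_{j-1}$, and so is $x_j$. If $x_j$ lies in no $O_\nu$, the segment contains no hit. If $x_j\in O_\nu$, a hit at a time $j+i$ of the segment requires

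$$\nu\,w_j\cdots w_{j+i-1}\in G(I),\qquad 0\le i<q$$

By (4.1), at most $k$ words have this property. The conditional expectation of the number of hits in the segment is at most their total probability, and hence at most $L$. Summing over the starting times gives

$$EN_h\le L\,(1+EN_b+M/q) \tag{4.6}$$

Since $\psi(x_j)=1$ at every time $j\ge1$ which is not a hit,

$$J_M\ge\frac{1-\theta}{1+L}\,\big(L\,EN_b+M-1-EN_h\big)\ge\frac{1-\theta}{1+L}\Big(M-1-L-\frac{LM}q\Big)$$

Subtracting $J_M^*$ and dividing by $M$ gives (4.5). □

**Theorem 2**

For all $n\ge1$ and $D\ge1$, and every finite disturbance law,

$$R(D)=\frac1{1+L(\lceil D/n\rceil-1)} \tag{4.7}$$

The value is the same if only problems with $C^\infty$ data are admitted.

*Proof*

Put $k=\lceil D/n\rceil-1$. The lower bound follows from Lemmas 4 and 5 on letting $q\to\infty$ and $\theta\to0$.

The upper bound is trivial for $k=0$. For $k\ge1$, fix $\eta>0$ and consider

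$$I(x)=\min\Big\{0,\ \min_{s\in S}\,\big[\bar v_s+Q|x-y_s|^2\big]\Big\} \tag{4.8}$$

where $y_s\in K$, $Q>1$, and each $\bar v_s$ is a multiple of $\eta$ in $[-2,0]$. Number the finitely many vectors $\bar v$. Let a single parameter $t\in(i,i+1)$ select the $i$th vector together with $Q=1/(t-i)$. Then (4.8) is a semialgebraic family with $kn+1\le D$ parameters.

Given a problem and $0<r<1$, take $e=1$, $Q=2/r^2$, and any $y_s$ within $r$ of $x_s$. Let $\bar v_s$ be $\min(v_s,0)$ rounded up to a multiple of $\eta$, which is admissible by Lemma 2.

Conditions (a) and (c) of Lemma 3 are immediate. If $I(x)<0$, the word $s$ which attains the minimum has $\bar v_s<0$. Hence $v_s\le\bar v_s\le I(x)$ and $|x-y_s|<r$, which is (b). Therefore

$$\ell(I)\le\frac1{1+L(k)}+2\eta+\omega(2r) \tag{4.9}$$

Let $r\to0$ within the family, and then let $\eta\to0$. □

Encoding $\bar v$ in one parameter serves only to make the count exact. With free depths $\bar v_s$, the family (4.8) has $k(n+1)+1$ parameters.

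**Corollary 1**

For deterministic problems $R(D)=1/\lceil D/n\rceil$. If $h=-\sum_w\pi(w)\log\pi(w)$ is positive, then $R(D)\sim h/\log(D/n)$ as $D/n\to\infty$. In that case, for $0<\varepsilon<1$, the least $D$ with $R(D)\le\varepsilon$ lies between two positive multiples of $n\exp(h/\varepsilon)$, with constants which depend only on $\pi$.

*Proof*

In the first case $L(k)=k$. In the second, $hL(k)-\log k$ is bounded for $k\ge1$, by (A 1) of the Appendix. □

Consequently, the ratio of the bound $1/L(k)$ in Theorem 1 to $R(k(n+1))$ tends to $1+1/n$ in the deterministic case, and to one if $h>0$.

## 5. Problems which are not one-stage controllable

Assumption 1 is now dropped. For the cost per stage, the guarantee disappears as soon as control takes two stages (Theorem 3). For a discounted cost and a given initial state, an exact formula holds with no controllability at all (Theorem 4).

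**Theorem 3**

For every tame family and $0<\theta<1/2$ there is a smooth deterministic problem with the following properties. Every state can be reached from every state in two stages, and $\ell(I_p)\ge1-2\theta$ for all $p$.

*Proof*

Apply Lemma 4 with $A=1$ and $q=k+1$. Take $U=K$ and

$$f(x,u)=u+\psi(x)\sum_\nu\chi_\nu(x)\,(o_\nu+\rho u-u),\qquad g=(1-\theta)\psi(x)+\theta\sigma(f(x,u))$$

The set reachable from $x$ is a ball with centre $to_\nu$ and radius $1-t+t\rho$, for some $\nu$ and $t\in[0,1]$. It contains $C_\nu$, and all of $K$ is reachable from $z_\nu$. This gives two-stage controllability and $J_M^*\le1+\theta M$.

For each $p$ some node $\nu$ is not in $G(I_p)$. The set reachable from $b_\nu$ is then exactly $C_\nu$. An induced policy therefore stays at $b_\nu$ for ever, at a cost of at least $1-\theta$ per stage. □

Now let the cost be $(1-\gamma)E\sum_{j\ge0}\gamma^jg(x_j,w_j,u_j)$. The initial state is part of the problem, and $f$ is assumed Lipschitz in $x$, uniformly in $w$ and $u$. The subproblems are still (2.3). The loss is the largest excess of an induced policy over the optimal cost. Define $R_\gamma(D)$ by (2.5) for this class.

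**Theorem 4**

For all $n\ge1$, $D\ge1$ and $0<\gamma<1$, and every finite disturbance law,

$$R_\gamma(D)=\gamma-(1-\gamma)L_\gamma(k),\qquad k=\lceil D/n\rceil-1 \tag{5.1}$$

In the deterministic case this equals $\gamma^{\lceil D/n\rceil}$.

*Proof*

For the lower bound, take the targets of Lemma 4. Let $U=K$, let $x_0=z_{\nu_0}$ for some node $\nu_0$, and put

$$f(x,w,u)=\sum_\nu\chi_\nu(x)\,o_{\nu w}+\rho u,\qquad g=(1-\theta)\psi(x)+\theta\sigma(f(x,w,u))$$

From $C_\nu$ the reachable set is $C_{\nu w}$, so the optimal cost is at most $\theta$. After a non-empty word $s$, the lexicographic induced policy is at $b_{\nu_0s}$. By (4.1), $\psi=1$ there for all but at most $k$ of the words with $1\le|s|<q$. Its cost is therefore at least

$$(1-\theta)\,[\gamma-\gamma^q-(1-\gamma)L_\gamma(k)]$$

Let $q\to\infty$ and $\theta\to0$.

For the upper bound, let $S$ be a set of $k$ words which attains $L_\gamma(k)$. Then $S_0=S\cup\{\emptyset\}$ contains all prefixes of its words, so $|s|\le k$ on $S$. Let $x_s$ and $u_{sw}$ be the states and controls of an optimal policy. Put $F=1/(1-\gamma)$. Define $v_s=F$ outside $S_0$, and

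$$v_s=\sum_w\pi(w)\,[g(x_s,w,u_{sw})+\gamma v_{sw}],\qquad s\in S_0 \tag{5.2}$$

Then $0\le v_s\le F$. The number $(1-\gamma)v_\emptyset$ is the cost of the optimal policy with the stage cost raised to one after every word outside $S_0$. It exceeds the optimal cost by at most the right side of (5.1).

Round $v_s$ up to a multiple $\bar v_s$ of $\eta$, and take $I=\gamma H$, where

$$H(x)=\min\Big\{F,\ \min_{s\in S}\,\big[\bar v_s+Q^{\,k+1-|s|}\,|x-x_s|^2\big]\Big\}$$

As in Theorem 2, these functions belong to one semialgebraic family with $kn+1$ parameters. Put

$$\hat H(x)=\sum_w\pi(w)\min_u\,[g(x,w,u)+\gamma H(f(x,w,u))]$$

Then $\hat H\le1+\gamma F=F$, and $\hat H(x_0)\le v_\emptyset+\eta$.

Suppose $H(x)<F$, and let $s$ attain the minimum. Then $H(x)\ge v_s$ and $Q^{k+1-|s|}|x-x_s|^2\le F$. If $\Lambda$ is a Lipschitz constant of $f$, it follows that

$$H(f(x,w,u_{sw}))\le v_{sw}+\eta+\Lambda^2F/Q$$

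Also $|x-x_s|^2\le F/Q$. By (5.2) and the uniform continuity of $g$, one obtains $\hat H\le H+2\eta$ on $K$ for large $Q$. Along any induced policy, therefore,

$$E\sum_{j\ge0}\gamma^jg(x_j,w_j,u_j)=\hat H(x_0)+\sum_{j\ge1}\gamma^jE\,[\hat H(x_j)-H(x_j)]\le v_\emptyset+\frac{2\eta}{1-\gamma}$$

Multiply by $1-\gamma$ and let $\eta\to0$. □

## 6. Incentives and the optimal cost-to-go

Assumption 1 is again in force. The coefficients in Theorem 1 may be very large, and so may the derivatives of the cost (4.4). This section shows that neither feature is responsible for the results. It also shows that the incentives do not work by approximating the cost-to-go.

Call $c$ $\Lambda$-Lipschitz if $\omega(r)\le\Lambda r$ for all $r$. We use two volume estimates for a ball of radius $a$ in $\mathbb R^n$. A maximal $d$-separated subset of it has at least $(a/d)^n$ and at most $(1+2a/d)^n$ points.

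The approximation approach rests on the bound $\ell(I)\le\operatorname{osc}(V-I)$, where osc is the maximum minus the minimum. The next lemma shows that, in the worst case, this bound says nothing for a linear family of fewer than $2^n-1$ functions.

**Lemma 6**

For every linear space of incentives of dimension less than $2^n-1$, there is a 2-Lipschitz transfer cost whose relative cost-to-go satisfies $\operatorname{osc}(V-I)\ge1$ for all $I$ in the space.

*Proof*

Take $2^n$ points $x_i\in K$ which are $\frac12$-separated. There are numbers $a_i$, not all zero, with $\sum a_i=0$ and $\sum a_iI(x_i)=0$ for all $I$ in the space. Scale them so that the positive ones sum to one. Put

$$c(x,w,y)=V(x)=\min\{1,\ 2\operatorname{dist}(x,\{x_i:a_i<0\})\}$$

Then $\mathcal TV=V$, and $1=\sum a_i(V-I)(x_i)\le\operatorname{osc}(V-I)$. □

**Theorem 5**

There are absolute constants $C_0$ and $\Lambda_0$ with the following properties. Let $k\ge1$, $\Lambda\ge1$ and $0<\eta,\delta\le\frac12$.

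(a) Let $N\ge C_0nk^2\eta^{-2}\log(nk\Lambda/(\eta\delta))$. Let $\zeta_1,\dots,\zeta_N$ be independent centred Gaussian vectors with covariance $\beta^2$ times the identity, where $\beta=(8k\Lambda/\eta)\sqrt{2\log(4k/\eta)}$. With probability at least $1-\delta$, the following holds simultaneously for all $\Lambda$-Lipschitz transfer costs. Some linear combination $I$ of the functions $\cos\zeta_l^Tx$ and $\sin\zeta_l^Tx$, with coefficients at most $2k/N$ in modulus, satisfies

$$\ell(I)\le\frac1{1+L(k)}+3\eta \tag{6.1}$$

(b) There is a set of at most $(5\Lambda/\eta)^{k(n+1)}$ incentives which contains, for every $\Lambda$-Lipschitz transfer cost, one satisfying (6.1).

(c) Suppose $q=\lfloor n/\log_2(2A)\rfloor\ge1$. For every set of at most $2^b$ incentives there is a smooth $\Lambda_0$-Lipschitz transfer cost for which all of them satisfy

$$\ell(I)\ge\frac{1-L(m)/q}{1+L(m)},\qquad m=\lfloor b/n\rfloor \tag{6.2}$$

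*Proof*

In (a) and (b) take $e=1$ and $r=\eta/(2\Lambda)$, so that $\omega(2r)\le\eta$.

(a) Put $\kappa(x)=\exp(-\beta^2|x|^2/2)$ and $\hat\kappa(x)=N^{-1}\sum_l\cos\zeta_l^Tx$. By the Appendix, with probability at least $1-\delta$,

$$|\hat\kappa(x)-\kappa(x)|\le\frac\eta{4k}\quad\text{for all }|x|\le2 \tag{6.3}$$

This event does not depend on $c$.

Let $d=r/(2k)$. Choose the $y_s$ one at a time, each on a segment of length $r$ in $K$ which starts at $x_s$, so that they are $d$-separated. This is possible because each earlier point excludes a length of at most $r/k$. Put $a_s=\max(-v_s,0)\le2$ and

$$I(x)=-\sum_{s\in S}a_s\,\hat\kappa(x-y_s)$$

Expanding the cosines shows that $I$ has the stated form. By (6.3) it is within $\eta/2$ of $-\sum a_s\kappa(x-y_s)$. This gives conditions (a) and (c) of Lemma 3.

The choice of $\beta$ makes $\kappa\le\eta/(4k)$ outside $B(0,d/2)$, and the balls $B(y_s,d/2)$ are disjoint. Hence $I\ge\min(v_s,0)-\eta$ on $B(y_s,d/2)$, and $I\ge-\eta$ outside these balls. This is condition (b), and (6.1) follows.

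(b) In (4.8), fix $Q=2/r^2$ and restrict the $y_s$ to a maximal $r$-separated subset of $K$. There are at most $(5\Lambda/\eta)^n$ choices for each $y_s$, and at most $5\Lambda/\eta$ for each $\bar v_s$. Now apply (4.9).

(c) There are $qA^q\le2^n$ nodes. Choose $\frac14$-separated centres with $|o_\nu|\le\frac12$. Give $O_\nu$ radius $1/8$ and $C_\nu$ radius $1/32$. Within distance $1/64$ of $o_\nu$, take $4^n$ points which are $1/256$-separated. Choose $z_\nu$ uniformly among them, independently for different nodes. Put $r=1/512$ and $\theta=0$.

For a fixed incentive the points $b_\nu$ now do not depend on the targets. The events $\nu\in G(I)$ are thus independent, each with probability at most $4^{-n}$. The probability that at least $m+1$ of them occur is at most $2^{-n(m+1)}<2^{-b}$. Hence for some choice of targets every incentive in the set finds at most $m$ of them, and Lemma 5 gives (6.2).

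All radii are absolute constants. If $\chi_\nu$ and $\psi$ are built from fixed radial profiles, the Lipschitz constant of (4.4) is absolute as well. □

In particular, for deterministic problems with Lipschitz transfer costs, of the order of $n\varepsilon^{-4}\log(n\Lambda/\varepsilon)$ random features suffice for a loss $\varepsilon\le\frac12$.

## 7. Conclusion

The least worst-case loss of a tame incentive family with $D$ parameters has been found exactly for two classes of problems with finite-valued independent disturbances. These are one-stage controllable problems with continuous transfer costs, and discounted problems with Lipschitz dynamics and a given initial state. In both, each group of $n$ parameters buys one planned state, and the best use of these states is to cover the most probable disturbance sequences. In the controllable case, a polynomial extension of the quadratic incentive is nearly optimal, and one choice of its coefficients serves all horizons and initial states.

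Two questions are left open. One is the exact loss for disturbances which are correlated in time or take a continuum of values. The other is to identify the problems for which (P – H) can be solved efficiently.

## Appendix

*The function $L$.* The following estimate is classical for Tunstall codes (Jelinek and Schneider 1972). Let $A\ge2$ and $\pi_0=\min_w\pi(w)$. The tree $S$ of § 3 has $N_S=k(A-1)+1$ leaves, whose probabilities sum to one. By the chain rule, their entropy is $\sum_{s\in S}\pi(s)h=hL(k)$.

Let $\pi_*$ be the least probability of a word in $S$. Every leaf has probability between $\pi_0\pi_*$ and $\pi_*$. Hence no leaf has probability above $1/(\pi_0N_S)$, and

$$\log(\pi_0N_S)\le hL(k)\le\log N_S \tag{A 1}$$

*Proof of (6.3).* The argument is that of Rahimi and Recht (2007). Put $\alpha=\eta/(4k)$, and note that $E\hat\kappa=\kappa$.

The function $\kappa$ is $\beta$-Lipschitz. By Markov's inequality, $N^{-1}\sum|\zeta_l|\le2\beta\sqrt n/\delta$ with probability at least $1-\delta/2$. On this event $\hat\kappa-\kappa$ has Lipschitz constant at most $3\beta\sqrt n/\delta$.

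Take a net of mesh $d_0=\alpha\delta/(6\beta\sqrt n)$ in the ball of radius two, with at most $(1+4/d_0)^n$ points. By Hoeffding's inequality, $|\hat\kappa-\kappa|$ exceeds $\alpha/2$ at a given point with probability at most $2\exp(-N\alpha^2/8)$. Thus (6.3) holds with probability at least $1-\delta$ whenever

$$N\ge8\alpha^{-2}\,[\,n\log(1+4/d_0)+\log(4/\delta)\,] \tag{A 2}$$

This follows from the hypothesis of Theorem 5(a) if $C_0$ is large enough.
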